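\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Telescoping Approach to Pointwise Convergence\\ in Differential Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential Policy Optimization (dfPO), due to Nguyen and Bajaj, learns a dynamics operator in stages. Their main theorem bounds the expected $j$-step error of the learned operators by $jL^j\epsilon/(L-1)$. Its proof uses nested inductions and a lemma on two coupled recurrences. We derive the estimate from one union bound and one telescoping identity, in which each batch of the replay memory accounts for one term. The argument uses no auxiliary lemma and gives a bound for every Lipschitz constant $L$. Its constant is the best obtainable from one-step accuracy and Lipschitz continuity. We also correct a confidence parameter in the printed statement and show that a correction is necessary.
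\end{abstract}

\section{Introduction}
Differential reinforcement learning \cite{NB} represents an optimal policy by an operator $G$ whose iterates $G^j$ trace the optimal trajectories. The dfPO algorithm learns approximations $G_1,\dots,G_{H-1}$, each meant to be accurate for one more time step than its predecessor. The main theorem of Nguyen and Bajaj \cite[Theorem 3.2]{NB} concerns $L$-Lipschitz operators, with enough samples at each stage to learn gradients to accuracy $\epsilon$. It states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
\E_X\norm{G_k^j(X)-G^j(X)}<\frac{jL^j\epsilon}{L-1}
\qquad\text{for all }1\le j\le k\le H-1.
\end{equation}

Two features of dfPO prevent a direct use of the usual compounding-error bound \cite{AML}:
\begin{enumerate}
\item \textbf{Inputs from earlier policies:} The training points for $G_k$ are drawn along the trajectories of its predecessors, and not along those of $G$ or $G_k$.
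\item \textbf{Labels from earlier policies:} Each stage stores true labels at only one time step. The other labels come from the previous network.
\end{enumerate}

The proof in \cite{NB} meets these difficulties with an induction over stages that contains an induction over time steps. It tracks two error sequences, solves their recurrences by a third induction, and updates the exceptional event at every stage. We instead turn the composition $G\cdots G$ into $G_k\cdots G_k$ by replacing one factor at a time. The replacements can be ordered so that each one exchanges a labeling operator for an operator trained on its labels, exactly at the inputs where those labels were collected. The theorem follows by adding their costs.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove the pointwise convergence theorem from a single identity, \eqref{eq:identity}, which treats each pair $(j,k)$ directly.
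\item We show that the resulting constant is optimal for the information used, and we repair the confidence level of the first stage.
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:setting} recalls the setting and the algorithm. Section~\ref{sec:theory} contains the complete proof and compares the statement with the printed one. Section~\ref{sec:related} discusses earlier work. The appendices give examples and limitations, and the proof does not depend on them.

\section{Differential reinforcement learning}\label{sec:setting}
\subsection{Problem formulation}
The setting is that of \cite{NB}. Let $\Omega\subset\mathbb{R}^d$ be a compact phase space, $H\ge2$ the episode length and $\Delta_t>0$ the time step. The starting point $X$ has density $\rho_0$. An unknown score function $g$ determines the optimal dynamics
\[
G=\Id+\Delta_tS\nabla g,\qquad S=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
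\]
A network $g_k$ in a hypothesis space $\mathcal{H}_k$ likewise determines a policy $G_k=\Id+\Delta_tS\nabla g_k$. These are written $g_{\theta_k}$ and $G_{\theta_k}$ in \cite{NB}. The learner can run a policy from a fresh copy of $X$ and observe $g$ along the trajectory.

All operators map $\Omega$ to itself. Products and powers of operators denote compositions, so the rightmost factor acts first and a zeroth power is $\Id$. The expectation $\E_X$ is over a fresh starting point, with the trained networks held fixed.

\subsection{Differential policy optimization (dfPO) algorithm}
We index the training data by the stage $m$ and the time step $i$ at which they are collected.

\begin{algorithm}[H]
\caption{dfPO \cite{NB}, with its memory divided into batches}\label{alg:dfpo}
\begin{algorithmic}[1]
\STATE Start with an empty memory and a random network $g_0$.
\FOR{$m=1,\dots,H-1$}
\STATE Run $G_{m-1}$ from $N_m$ fresh independent starting points.
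\STATE For $0\le i<m$, store the points reached at time $i$ as \emph{batch $(m,i)$}. Label them by $g$ if $i=m-1$, and by $g_{m-1}$ otherwise.
\STATE Fit $g_m\in\mathcal{H}_m$ to the whole memory and form $G_m$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Thus batch $(m,i)$ consists of copies of $G_{m-1}^i(X)$, and its labels are the scores belonging to the operator
\[
T_{m,i}=\begin{cases}G,&i=m-1,\\ G_{m-1},&i<m-1.\end{cases}
\]
The listing in \cite{NB} omits the batches $(m,0)$ with $m\ge2$, although the proof there uses the estimate they provide. We call that variant \emph{short replay} and treat both versions.

\section{Theoretical analysis}\label{sec:theory}
\subsection{Pointwise convergence}
As in \cite{NB}, the sample sizes are specified through the number of labels needed to learn a gradient.

\begin{definition}[after {\cite[Definition 3.1]{NB}}]\label{def:N}
Let $N(f,\mathcal{H},\epsilon,\eta)$ denote a sample size that gives the following guarantee. Suppose a stage with hypothesis space $\mathcal{H}$ stores at least this many independent copies of a random point $Y$, labeled by $f$. Then a network $h$ trained with this batch in memory satisfies
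\[
\E_Y\norm{\nabla h(Y)-\nabla f(Y)}<\epsilon
\]
with probability at least $1-\eta$. The probability is conditional on the stages preceding the batch, which fix $f$ and the law of $Y$. The value is $\infty$ if no sample size suffices.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $0<\delta<1$ and $\delta_m=\delta/3^{H-m}$. Put $\eta_1=\delta_1$ and $\eta_m=\delta_{m-1}/(m-1)$ for $m\ge2$. Run Algorithm~\ref{alg:dfpo} with the sample sizes, assumed finite,
\begin{align*}
N_1&=N(g,\mathcal{H}_1,\epsilon,\eta_1),\\
N_m&=\max\{N(g_{m-1},\mathcal{H}_m,\epsilon,\eta_m),\,N(g,\mathcal{H}_m,\epsilon,\eta_m)\}\qquad(2\le m\le H-1).
\end{align*}
Suppose $G,G_1,\dots,G_{H-1}$ are $L$-Lipschitz. Then with probability at least $1-\delta$, simultaneously for all $1\le j\le k\le H-1$,
\begin{equation}\label{eq:main}
\E_X\norm{G_k^j(X)-G^j(X)}<\Delta_t\,\epsilon\sum_{r=1}^{j}rL^{r-1}.
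\end{equation}
In particular, \eqref{eq:target} holds when $L>1$ and $\Delta_t\le1$. For short replay, both assertions hold with $2\Delta_t$ in place of $\Delta_t$.
\end{theorem}

For $j=3$, the proof adds up the following six replacements. Each arrow is marked with the batch that controls it.
\[
GGG\xrightarrow{(1,0)}GGG_1\xrightarrow{(2,1)}GG_2G_1\xrightarrow{(2,0)}GG_2G_2
\xrightarrow{(3,2)}G_kG_2G_2\xrightarrow{(3,1)}G_kG_kG_2\xrightarrow{(3,0)}G_kG_kG_k.
\]

\begin{proof}
Let $0\le i<m\le k\le H-1$. Batch $(m,i)$ is in memory at stage $k$, and $S$ is an isometry. By Definition~\ref{def:N}, the estimate
\begin{equation}\label{eq:onestep}
\E_X\norm{G_kG_{m-1}^i(X)-T_{m,i}G_{m-1}^i(X)}<\Delta_t\,\epsilon
\end{equation}
fails with probability at most $\eta_m$. Since $m\eta_m\le\delta_m$, the probability that any of these estimates fails is at most
\begin{equation}\label{eq:union}
\sum_{m=1}^{H-1}(H-m)\,m\eta_m\le\delta\sum_{r\ge1}r3^{-r}=\tfrac34\delta.
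\end{equation}

Assume that none fails, and fix $j\le k$. Put $P_m=G_m$ for $m<j$ and $P_j=G_k$. With $\Phi_{m,i}=G^{j-m}P_m^{m-1-i}$, we have
\begin{equation}\label{eq:identity}
G_k^j-G^j=\sum_{m=1}^{j}\sum_{i=0}^{m-1}
\Bigl(\Phi_{m,i}\,P_m\,G_{m-1}^i-\Phi_{m,i}\,T_{m,i}\,G_{m-1}^i\Bigr).
\end{equation}
Indeed, the sum over $i$ telescopes to $G^{j-m}P_m^m-G^{j-m+1}P_{m-1}^{m-1}$, and these differences telescope over $m$. The map $\Phi_{m,i}$ is $L^{j-1-i}$-Lipschitz, and \eqref{eq:onestep} applies to $P_m$, which was trained at stage $m$ or later. Hence
\[
\E_X\norm{G_k^j(X)-G^j(X)}
<\Delta_t\,\epsilon\sum_{m=1}^{j}\sum_{i=0}^{m-1}L^{j-1-i}
=\Delta_t\,\epsilon\sum_{r=1}^{j}rL^{r-1}.
\]
For $L>1$ the last sum is at most $j(L^j-1)/(L-1)$, which gives \eqref{eq:target} when $\Delta_t\le1$.

Under short replay, the missing cases of \eqref{eq:onestep} compare $G_k(X)$ with $G_{m-1}(X)$ for $m\ge2$. By batch $(1,0)$, each is at expected distance less than $\Delta_t\epsilon$ from $G(X)$. So \eqref{eq:onestep} holds in every case with $2\Delta_t\epsilon$ on the right, and the rest is unchanged.
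\end{proof}

For fixed $H$, $L$ and $\Delta_t$, the bound tends to zero with $\epsilon$, uniformly in $j$ and $k$. It also allows the time step to shrink.

\begin{corollary}
In Theorem~\ref{thm:main}, fix the terminal time $T=H\Delta_t$ and suppose $L\le1+C\Delta_t$ with $C\ge0$. With probability at least $1-\delta$, all the errors in \eqref{eq:main} are less than $T^2e^{CT}\epsilon/\Delta_t$, for either version of the algorithm. They therefore tend to zero as $\Delta_t\to0$ if $\epsilon=o(\Delta_t)$.
\end{corollary}
\begin{proof}
Use $L^{r-1}\le e^{CT}$ and $2\sum_{r\le j}r\le H^2=T^2/\Delta_t^2$.
\end{proof}

\subsection{Comparison with the printed statement}\label{sec:compare}
Theorem~\ref{thm:main} makes explicit four points on which the proof in \cite[Appendix B]{NB} also relies.
\begin{enumerate}
\item \textbf{Lipschitz constant:} The right side of \eqref{eq:target} is finite and positive only for $L>1$. The bound \eqref{eq:main} has no such restriction.

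\item \textbf{Step size:} The original proof turns a gradient error $\epsilon$ into an operator error $\epsilon$, which requires $\Delta_t\le1$. Its inner induction starts by comparing consecutive policies at $X$, which uses the batches $(m,0)$. We cover that case. We also obtain \eqref{eq:target} for the listing as printed when $\Delta_t\le1/2$, which includes the normalization $H\Delta_t=1$ and the step sizes reported in \cite{NB}.

\item \textbf{Use of the memory:} Definition~\ref{def:N} states the guarantee in the form in which \cite{NB} applies it. It holds in expectation over the inputs of each batch, and it remains available while the batch is in memory. The original proof uses the latter property when it applies the stage-$k$ induction hypothesis to $G_{k+1}$. Our proof needs it only for $j<k$ and for short replay.

\item \textbf{First confidence level:} The printed theorem has $\delta$ in place of $\delta_1$ in $N_1$, whereas the base case of its induction claims probability $1-\delta_1$. We use $\delta_1$, since the statement with $\delta$ is false (Appendix~\ref{app:assumptions}). The formulas for $N_2,\dots,N_{H-1}$ are unchanged. If the printed $N_1$ is kept, the count in \eqref{eq:union} gives the same estimates with probability at least $1-H\delta$.
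\end{enumerate}

\section{Related works}\label{sec:related}
\noindent\textbf{Convergence of dfPO.} The framework, the algorithm and the estimate \eqref{eq:target} are due to Nguyen and Bajaj \cite{NB}, and theirs is the only earlier proof we know. It bounds the distance between the trajectories of consecutive policies by $\alpha_j=L\alpha_{j-1}+\epsilon$. A three-term decomposition then bounds the distance to the optimal trajectory by $\epsilon_{j+1}=L\alpha_j+\epsilon+L\epsilon_j$. The exact solution is $\epsilon_j=\epsilon\sum_{r\le j}rL^{r-1}$, so apart from the factor $\Delta_t$ our constant is implicit in their work. We start from the same one-step estimates, but never estimate the trajectory error of an intermediate policy. This removes both sequences, the lemma that solves them, and the need to carry probabilities through an induction.

\medskip\noindent\textbf{Telescoping arguments.} Replacing one factor at a time is a classical device. It is known as Lady Windermere's fan in numerical analysis \cite{HNW} and as the hybrid argument in cryptography \cite{GM}. The closest use we know is the analysis of forward training by Ross and Bagnell \cite{RB}; see also \cite[Theorem 2.2]{RGB}. Their hybrids follow the learner for some steps and the expert afterwards, so each position changes once. For dfPO, that chain would compare $G_k$ with $G$ along the trajectories of $G_k$, where no batch available to $G_k$ was drawn. Our contribution is the triangular chain in \eqref{eq:identity}, which revisits earlier positions so that every comparison is a stored batch.

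\medskip\noindent\textbf{Compounding errors.} For a Lipschitz model with uniform one-step error $\epsilon$, Asadi, Misra and Littman \cite[Theorem 1]{AML} bound the $j$-step error by $\epsilon\sum_{r\le j}L^{r-1}$. Venkatraman, Hebert and Bagnell \cite{VHB} gave an earlier deterministic bound of this kind. Proposition~\ref{prop:sharp} shows that the additional weights $r$ in \eqref{eq:main} are unavoidable when uniform accuracy is replaced by \eqref{eq:onestep}.

\section{Conclusion}
The $j$-step error of a dfPO policy is a sum with one term for each batch of the first $j$ stages. Each term is a one-step error on that batch, carried to time $j$ by a Lipschitz map. Together with a union bound, this gives the pointwise convergence theorem of Nguyen and Bajaj.

\begin{thebibliography}{9}
\bibitem{AML} K.~Asadi, D.~Misra, and M.~L. Littman. Lipschitz continuity in model-based reinforcement learning. In \emph{ICML}, 2018. arXiv:1804.07193.
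\bibitem{GM} S.~Goldwasser and S.~Micali. Probabilistic encryption. \emph{Journal of Computer and System Sciences}, 28(2):270--299, 1984.
\bibitem{HNW} E.~Hairer, S.~P. N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}. Springer, second edition, 1993.
\bibitem{NB} M.~Nguyen and C.~Bajaj. A differential and pointwise control approach to reinforcement learning. In \emph{Advances in Neural Information Processing Systems 38}, 2025. arXiv:2404.15617.
\bibitem{RB} S.~Ross and J.~A. Bagnell. Efficient reductions for imitation learning. In \emph{AISTATS}, 2010.
\bibitem{RGB} S.~Ross, G.~J. Gordon, and J.~A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In \emph{AISTATS}, 2011. arXiv:1011.0686.
\bibitem{VHB} A.~Venkatraman, M.~Hebert, and J.~A. Bagnell. Improving multi-step prediction of learned time series models. In \emph{AAAI}, 2015.
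\end{thebibliography}

\appendix
\section{Sharpness of the estimate in Section 3}
\begin{proposition}\label{prop:sharp}
Let $L>1$. Put $c=1$ for Algorithm~\ref{alg:dfpo} and $c=2$ for short replay. There are $L$-Lipschitz maps $G,G_1,\dots,G_{H-1}$ of $\mathbb{R}$ such that, for $X=0$, the left side of \eqref{eq:onestep} is at most $1$ for every stored batch $(m,i)$ and every $k\ge m$, while
\[
|G_j^j(0)-G^j(0)|=b_j:=\sum_{r=1}^{j}rL^{r-1}+(c-1)(j-1)L^{j-1}\qquad(1\le j\le H-1).
\]
\end{proposition}
\begin{proof}
Put $s_1=c$ and $s_{i+1}=Ls_i+1$, so that $b_1=1$ and $b_{i+1}=Lb_i+s_{i+1}$. Write $[i,u]$ for the number $iM+u$, where $M$ is large. Let $\chi(n)$ be $1$ for odd $n$ and $0$ for even $n$. For $0\le i\le H-2$ and $|u|\le b_{H-1}+s_{H-1}$, define
\begin{align*}
G[i,u]&=[i+1,\,Lu],\\
G_k[0,u]&=[1,\,1-c\chi(k-1)],\\
G_k[i,u]&=[i+1,\,L(2b_i-u)+\chi(k-i)]\qquad(i\ge1).
\end{align*}
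Extend the maps linearly between these intervals and by constants beyond them. The slopes between intervals tend to $1$ as $M\to\infty$, so all the maps are $L$-Lipschitz for large $M$.

Induction on $i\ge1$ gives $G^i(0)=[i,0]$ and $G_k^i(0)=[i,\,b_i-\chi(k-i)s_i]$, which yields the stated error. For $i\ge1$, any two policies differ by at most $1$ on the $i$th interval, and each differs from $G$ by at most $1$ at $G_i^i(0)=[i,b_i]$. At $0$, each policy differs from $G$ by at most $1$, and any two differ by at most $c$. This covers all stored batches.
\end{proof}

After rescaling, the case $c=1$ shows that the constant in \eqref{eq:main} cannot be lowered using only \eqref{eq:onestep} and Lipschitz continuity. For $c=2$, the ratio of $b_j$ to $jL^j/(L-1)$ tends to $2-1/j$ as $L\to\infty$. In the same sense, $1/2$ is therefore the largest step size for which short replay yields \eqref{eq:target} for all $L>1$ and all $H$. By continuity, both conclusions persist when $X$ has a density concentrated near $0$.

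\section{Theoretical assumptions}\label{app:assumptions}
\noindent\textbf{The first confidence level.} The following example shows that $N_1=N(g,\mathcal{H}_1,\epsilon,\delta)$ is too small. Take short replay with $H=3$, $\Delta_t=1/3$, $L=2$, $g=0$, and $X$ uniform on $\Omega=[0,1]^2$. All stored labels are then $0$.

Let $D_1,D_2$ be disjoint open discs with closures in the interior of $\Omega$. For $a=1,2$, let $h_a\ge0$ be smooth and positive exactly on $D_a$. Scale $h_a$ so that $\Id+\Delta_tS\nabla h_a$ is a $2$-Lipschitz diffeomorphism of $\Omega$. This map is the identity outside $D_a$, so it preserves both discs. Put $\mathcal{H}_1=\{0,h_1\}$ and $\mathcal{H}_2=\{0,h_1,h_2\}$. Train by minimizing the empirical loss, with ties resolved in the order $h_2,h_1,0$. Choose $\delta=1-\operatorname{area}(D_1)$, and choose $\epsilon$ so small that $\Delta_t\E_X\norm{\nabla h_a(X)}>2\epsilon$ for $a=1,2$. Then \eqref{eq:target} fails at $j=1$ whenever a stage returns a nonzero network.

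With $n$ samples, the first stage returns $h_1$ with probability $\delta^n$, so the printed rule gives $N_1=1$. A finite $N_2$ meets all the remaining guarantees, because samples that hit both discs identify a member of $\mathcal{H}_2$. With probability $\delta$, the first sample misses $D_1$ and $g_1=h_1$. Otherwise it lies in $D_1$, and with positive probability all second-stage samples also miss $D_2$, so that $g_2=h_2$. The total failure probability exceeds $\delta$.

\medskip\noindent\textbf{The guarantee for old batches.} The estimates \eqref{eq:onestep} with $k=m$ alone do not imply \eqref{eq:target} for $j<k$. In the notation of Proposition~\ref{prop:sharp}, with intervals $|u|\le H$, let $G[0,u]=[1,0]$ and $G_k[0,u]=[1,k]$. Let every map send $[i,u]$ to $[i+1,0]$ for $i\ge1$. All one-step errors with $k=m$ are at most $1$. Yet $|G_k(0)-G(0)|=k$, while the right side of \eqref{eq:target} does not depend on $k$.

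\section{Limitation}
Like the theorem it reproves, Theorem~\ref{thm:main} is expressed through the sample sizes of Definition~\ref{def:N}. Bounds on those sizes for particular hypothesis spaces, and the regret bounds drawn from them, are separate results of \cite{NB} that we neither use nor reprove. The maps in Proposition~\ref{prop:sharp} are general Lipschitz maps, so a better constant that exploits the form $\Id+\Delta_tS\nabla g$ is not excluded.

\end{document}
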